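\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pt}{\Psi_{tot}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks
\begin{document}

\title{A Short Regret Analysis for Online Learning with Costly Features in Non-stationary Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that pays for side information has to learn both what to observe and how to act. Ghoorchian, Kortukov, and Maghsudi proposed the NCC-UCRL2 algorithm for this task when rewards and costs change abruptly, and showed that its regret is sublinear. We give a short proof of their regret bounds that treats stationary and non-stationary environments together. It rests on Hoeffding's lemma and one counting argument, yields explicit constants, and removes one term from the bound. It also covers the early rounds, in which the algorithm's confidence set can miss the true distribution of the features. Finally, we show by an example that, for long windows, the constant in the change-point term of the original bound must depend on the number of features.
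\end{abstract}

\section{Introduction}
\label{sec:Intro}
In many sequential decision-making problems, side information has a price. A physician orders tests before choosing a treatment, and an advertiser buys user data before choosing an ad. Both the price and the usefulness of such information can change over time, so the agent must also discard outdated experience.

The authors of \cite{GKM} model this situation as the non-stationary costly contextual (NCC) bandit problem and propose NCC-UCRL2, an optimistic sliding-window algorithm. Their main result, \cite[Theorem 2]{GKM}, gives a regret of order $T^{2/3}\Upsilon_T^{1/3}$ over $T$ rounds with $\Upsilon_T$ change points, up to logarithmic factors and the size of the problem. Their proof first treats the stationary case, using an $L_1$ deviation inequality, a two-level decomposition of the regret, and a martingale built from vectors of optimistic gains. It then reapplies that analysis in every stationary period and recombines the periods.

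In this paper, we prove the result in one pass. We bound the regret of a round whose window contains no change by the confidence radii used in that round. The radii depend only on counts, so we can sum them over the entire horizon without regard to the change points. Consequently, we need neither a preliminary stationary theorem nor a division into periods, and the term of order $\sqrt{\Upsilon_T T\log(1/\delta)}$ caused by that division disappears. One scalar inequality supplies all the concentration bounds, and one counting lemma supplies all the sums.

We also settle two points that the original proof does not address. First, the algorithm caps its $L_1$ radius at $1$, although two distributions can be at distance $2$. We show that it is optimistic nonetheless. Second, a round that follows a change can incur more than one unit of regret, and we show that this affects the bound for long windows.

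\subsection{Related Works}
Reference \cite{GKM} is the closest work, and we know of no other proof of its bounds. Its algorithm extends Sim-OOS \cite{Atan}, which assumes known costs and stationary rewards and in turn builds on UCRL2 \cite{Jaksch}. In \cite{Garivier}, the authors analyze sliding windows for piece-wise stationary bandits and bound the regret trivially for one window after each change. The authors of \cite{Gajane} and \cite{Vernade} carry this approach over to Markov decision processes and to delayed bandits. They sum the confidence radii over blocks whose length is about that of the window. Our Lemma \ref{lem:count} is their argument, which \cite{GKM} uses as well.

Most of our other ingredients are also known. Bounding the regret of an optimistic policy by its confidence widths is standard; see, e.g., \cite{Foster}. Controlling an $L_1$ deviation by a union bound over subsets is the method of \cite{Weissman}, and moving probability mass to the best state is how \cite{Jaksch} computes optimistic transitions. Our contributions are the shorter route through these tools, the treatment of the capped radius, and the example in Proposition \ref{prop}.

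Sections \ref{sec:ProFor} and \ref{sec:strategy} recall the problem and the algorithm. Section \ref{sec:analysis} states the results and compares them with those of \cite{GKM}. Section \ref{sec:Conclusion} concludes, and the Appendix contains all the proofs.

\section{Problem Formulation}
\label{sec:ProFor}
There is a set $\mathcal{A}$ of $A$ \textit{actions} and a set $\cD=\{1,\dots,D\}$ of \textit{features}, each with finitely many states. For $\cI\subseteq\cD$, let $\Psi^{+}(\cI)$ be the set of \textit{partial state vectors} with domain $\cI$, that is, the assignments of states to the features in $\cI$. Let $\Psi$ be the disjoint union of these sets, and let $\Pt=|\Psi|\geq 2$.

In round $t\in[T]=\{1,\dots,T\}$, a state vector $\phi_t$ is drawn from a fixed distribution, independently of the past. Based on its earlier observations, the agent chooses an \textit{observation set} $\cI_t$ and a map $h_t:\Psi^{+}(\cI_t)\to\mathcal{A}$. It sees the restriction $\psi_t$ of $\phi_t$ to $\cI_t$, and it sees and pays the costs $c_t[i]\in[0,1]$ for $i\in\cI_t$. It then plays $a_t=h_t(\psi_t)$ and receives a reward $r_t\in[0,1]$. Let $\cF_t$ be the $\sigma$-algebra generated by all the variables of the first $t$ rounds and any randomness used to break ties. The means
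\[
\E[r_t\mid\cF_{t-1},\phi_t]=\bar r_t(a_t,\phi_t),\qquad \E[c_t[i]\mid\cF_{t-1}]=\bar c_t[i]
\]
are given by unknown functions $\bar r_t$ and $\bar c_t$ that are fixed in advance. There are $\Upsilon_T$ \textit{change points}, i.e., rounds $t$ with $(\bar r_t,\bar c_t)\neq(\bar r_{t-1},\bar c_{t-1})$.

For $\psi\in\Psi$, let $p(\psi)$ be the probability that $\phi_t$ extends $\psi$. Let $\bar r_t(a,\psi)$ be the mean of $\bar r_t(a,\phi_t)$ given this event, or $0$ if $p(\psi)=0$. The \textit{expected gain} of a policy $(\cI,h)$ is
\[
\rho_t(\cI,h)=\sum_{\psi\in\Psi^{+}(\cI)}p(\psi)\,\bar r_t(h(\psi),\psi)-\sum_{i\in\cI}\bar c_t[i].
\]
With $\rho_t^{*}=\max_{\cI,h}\rho_t(\cI,h)$ and $\rho_t=\rho_t(\cI_t,h_t)$, the \textit{expected regret} is $\cR_T=\sum_{t=1}^{T}(\rho_t^{*}-\rho_t)$. It is a random variable, since the agent's policies are random.

\section{Decision-Making Strategy}
\label{sec:strategy}
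NCC-UCRL2 \cite{GKM} takes a window size $w\geq1$ and a confidence parameter $\delta>0$. We assume $\delta\leq1/3$, as the theorems are vacuous otherwise. In round $t$, it uses the samples
\begin{align*}
\cT_t(a,\psi;w)&=\{t-w<\tau<t \mid a_\tau=a,\ \psi_\tau=\psi\},\\
\cT_t(i;w)&=\{t-w<\tau<t\mid i\in\cI_\tau\},\qquad \cT_t(\cI)=\{\tau<t\mid\cI\subseteq\cI_\tau\},
\end{align*}
where $\tau$ ranges over rounds. In each case, let $N_t(\cdot)=\max\{1,|\cT_t(\cdot)|\}$. The three samples give the average reward $\hat r_t(a,\psi)$, the average cost $\hat c_t[i]$, and the empirical distribution $\hat p_t$ on $\Psi^{+}(\cI)$, respectively. For an empty sample, the average is $0$ and the distribution is arbitrary.\footnote{The formula for $\hat p_t$ printed in \cite{GKM} also applies $\max\{1,\cdot\}$ to the numerator. Taken literally, this makes (\ref{eq:U}) infeasible at $t=1$ whenever $|\Psi^{+}(\cI)|\geq3$. We use the empirical distribution, as do the proof in \cite{GKM} and the algorithm of \cite{Atan}.} Define
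\[
L_r=\log\frac{TA\Pt w}{\delta},\qquad L_c=\log\frac{TDw}{\delta},\qquad L_p=\log\frac{2^{D+1}T}{\delta},
\]
all of which exceed $1$. The confidence radii are
\begin{gather*}
C_t(a,\psi;w)=\min\Big\{1,\sqrt{\tfrac{L_r}{N_t(a,\psi;w)}}\Big\},\qquad
C_t(i;w)=\min\Big\{1,\sqrt{\tfrac{2L_c}{N_t(i;w)}}\Big\},\\
C_t(\cI)=\min\Big\{1,\sqrt{\tfrac{2\Pt L_p}{N_t(\cI)}}\Big\}.
\end{gather*}
The algorithm takes $h_t(\psi)$ to be an action $a$ that maximizes $\hat r_t(a,\psi)+C_t(a,\psi;w)$. We denote the maximum by $\tilde r_t^{*}(\psi)\in[0,2]$. For every $\cI$, the algorithm then computes
\begin{equation}
\label{eq:U}
U_t(\cI)=\max\big\{\langle q,\tilde r_t^{*}\rangle \;\big|\; q\text{ is a distribution on }\Psi^{+}(\cI),\ \|q-\hat p_t\|_1\leq C_t(\cI)\big\},
\end{equation}
where the inner product and the norm are taken over $\Psi^{+}(\cI)$. Finally, it selects a set $\cI_t$ that maximizes
\[
\hat V_t(\cI)=U_t(\cI)-\sum_{i\in\cI}\big(\hat c_t[i]-C_t(i;w)\big).
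\]

\section{Theoretical Analysis}
\label{sec:analysis}
We state the bounds in terms of
\[
K=\sqrt{A\Pt L_r}+D\sqrt{L_c},\qquad K_p=\sqrt{2^{D}\Pt L_p},\qquad G=1+\max_{t\in[T]}\sum_{i\in\cD}\bar c_t[i].
\]
No round has regret larger than $G$, and $G\leq D+1\leq K$. We begin with the stationary case.

\begin{theorem}
\label{thm:1}
Let $\Upsilon_T=0$. With probability at least $1-3\delta$, NCC-UCRL2 satisfies
\begin{equation}
\label{eq:thm1}
\cR_T\leq 8K\Big(\frac{T}{\sqrt w}+\sqrt T\Big)+8K_p\sqrt T.
\end{equation}
In particular, $w=T$ gives $\cR_T\leq(16K+8K_p)\sqrt T$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

Change points add a single term to this bound.

\begin{theorem}
\label{thm:2}
Let $\Upsilon_T>0$. With probability at least $1-3\delta$, NCC-UCRL2 satisfies
\begin{equation}
\label{eq:thm2}
\cR_T\leq Gw\Upsilon_T+8K\Big(\frac{T}{\sqrt w}+\sqrt T\Big)+8K_p\sqrt T.
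\end{equation}
In particular, $w=(T/\Upsilon_T)^{2/3}$ gives $\cR_T\leq17K\,T^{2/3}\Upsilon_T^{1/3}+8K_p\sqrt T$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

In our notation, Theorems 1 and 2 of \cite{GKM} assert that, with the same probability,
\begin{equation}
\label{eq:source}
\cR_T=O\Big(w\Upsilon_T+\frac{KT}{\sqrt w}+K\sqrt{\max\{1,\Upsilon_T\}\,T\log(1/\delta)}+K_p\sqrt T\Big).
\end{equation}
They also specialize (\ref{eq:source}) to the two window sizes above. There they omit $w$ from the logarithms, which only changes constants because $w\leq T$.

Our theorems imply (\ref{eq:source}) with an absolute constant if $\Upsilon_T=0$. They also do so if $w\leq(T/\Upsilon_T)^{2/3}$, since then $Gw\Upsilon_T\leq KT/\sqrt w$. This covers both specializations. For longer windows, they imply (\ref{eq:source}) with the coefficient $G\leq D+1$ on $w\Upsilon_T$ and absolute constants elsewhere. The proof in \cite{GKM} uses the coefficient $1$ at this point. The next result shows that no absolute constant works, so (\ref{eq:source}) is true for all windows only if the constant of its first term may depend on $D$.

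\begin{proposition}
\label{prop}
Let $D=m^2$ for an integer $m\geq2$, and let $\delta=1/10$. For every sufficiently large even $w$, there is an NCC problem with $T=3w/2$, $\Upsilon_T=1$, four actions, and four states per feature, on which NCC-UCRL2 has $\cR_T\geq(\sqrt D-6)w/24$ with probability at least $7/10$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:example}.
\end{proof}

On these problems, all the terms of (\ref{eq:source}) except the first are $o(w)$ as $w\to\infty$. The proposition only serves to interpret (\ref{eq:source}); the proof of the theorems does not use it.

\section{Conclusion}
\label{sec:Conclusion}
We derived the stationary and non-stationary regret bounds of NCC-UCRL2 from a single inequality for the regret of one round. The change points enter only through the number of rounds in which that inequality is unavailable. The constants are explicit, and we did not attempt to optimize them. A natural next step is to apply the argument to agents that observe features one at a time, as in the sequential model of \cite{Atan}.

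\section{Appendix}

\subsection{Notations}
Let $\Gamma_r$ be the set of rounds $t$ such that $\bar r_\tau=\bar r_t$ for all rounds $\tau\in(t-w,t]$. Define $\Gamma_c$ in the same way for the mean costs. At most $w\Upsilon_T$ rounds lie outside $\Gamma_r\cap\Gamma_c$. We write $\bar r_t^{*}(\psi)=\max_a\bar r_t(a,\psi)$ and $v_t(\cI)=\sum_{\psi\in\Psi^{+}(\cI)}p(\psi)\bar r_t^{*}(\psi)$, so that $\rho_t^{*}=\max_{\cI}\{v_t(\cI)-\sum_{i\in\cI}\bar c_t[i]\}$. We collect the radii used in round $t$ as
\[
b_t=C_t(a_t,\psi_t;w),\qquad \bar b_t=\E[b_t\mid\cF_{t-1}],\qquad B_t=\bar b_t+\sum_{i\in\cI_t}C_t(i;w)+C_t(\cI_t).
\]

\subsection{Auxiliary Results}
The only result we quote is Hoeffding's lemma \cite{Hoeffding}: a random variable $x\in[0,1]$ with mean $\mu$ satisfies $\E[e^{\lambda(x-\mu)}]\leq e^{\lambda^2/8}$ for all real $\lambda$. It gives the following standard form of the Azuma--Hoeffding inequality.

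\begin{lemma}
\label{lem:AH}
Let $x_1,\dots,x_T\in[0,1]$ be adapted to a filtration $(\cG_\tau)$, and let $\mu_\tau=\E[x_\tau\mid\cG_{\tau-1}]$. Let $\cT\subseteq[T]$ be a random set with $\{\tau\in\cT\}\in\cG_{\tau-1}$ for all $\tau$. Then, for $n\geq1$ and $L>0$,
\[
\mathbb{P}\bigg[\,|\cT|=n\ \text{ and }\ \frac1n\sum_{\tau\in\cT}(x_\tau-\mu_\tau)>\sqrt{\frac{L}{2n}}\,\bigg]\leq e^{-L}.
\]
The same holds with $\mu_\tau-x_\tau$ in place of $x_\tau-\mu_\tau$.
\end{lemma}
\begin{proof}
By Hoeffding's lemma and successive conditioning, $\exp\sum_{\tau\in\cT}\big(\lambda(x_\tau-\mu_\tau)-\lambda^2/8\big)$ has mean at most $1$. For $\lambda=\sqrt{8L/n}$, it exceeds $e^{L}$ on the displayed event, so Markov's inequality applies. For the other sign, use $1-x_\tau$.
\end{proof}

\begin{lemma}
\label{lem:count}
Let $u\geq1$, and give each round of a set $\cT\subseteq[T]$ one of $M$ labels. For $t\in\cT$, let $N_t\geq1$ be at least the number of rounds in $\cT\cap(t-u,t)$ with the same label as $t$. Then $\sum_{t\in\cT}N_t^{-1/2}\leq\sqrt{8MT\lceil T/u\rceil}$.
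\end{lemma}
\begin{proof}
Cut time into blocks of $\lceil u\rceil$ rounds, and group $\cT$ by block and label. The $j$-th round of a group has $N_t\geq\max\{1,j-1\}\geq j/2$. Thus, a group of size $n$ contributes at most $\sum_{j\leq n}\sqrt{2/j}\leq\sqrt{8n}$. There are at most $M\lceil T/u\rceil$ groups, of total size at most $T$, so the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\subsection{Main Results}
We first obtain all the probabilistic estimates from Lemma \ref{lem:AH}. The rest of the argument is deterministic.

\begin{lemma}
\label{lem:events}
With probability at least $1-3\delta$, the following hold for all $t$, $a$, $\psi$, $i$, $\cI$, and $S\subseteq\Psi^{+}(\cI)$:
\begin{align}
|\hat r_t(a,\psi)-\bar r_t(a,\psi)|&\leq C_t(a,\psi;w) &&\text{if }t\in\Gamma_r,\label{eq:E1}\\
|\hat c_t[i]-\bar c_t[i]|&\leq C_t(i;w) &&\text{if }t\in\Gamma_c,\label{eq:E2}\\
\hat p_t(S)-p(S)&\leq\sqrt{\frac{\min\{|S|L_r,\Pt L_p\}}{2N_t(\cI)}} &&\text{if }\cT_t(\cI)\neq\emptyset,\label{eq:E3}\\
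\sum_{\tau=1}^{T}(\bar b_\tau-b_\tau)&\leq\sqrt{TL_r/2}.\label{eq:E4}
\end{align}
\end{lemma}
\begin{proof}
We use Lemma \ref{lem:AH} with $\cG_{\tau-1}=\sigma(\cF_{\tau-1},\psi_\tau)$ for the rewards and $\cG_{\tau-1}=\cF_{\tau-1}$ otherwise.

The bounds (\ref{eq:E1}) and (\ref{eq:E2}) are trivial when the radius is $1$, which includes empty samples. Otherwise, take $\cT=\cT_t(a,\psi;w)$ with $L=2L_r$, and $\cT=\cT_t(i;w)$ with $L=4L_c$. Summing over both signs, all indices, and $n\leq w$, the failure probabilities are at most $2TA\Pt w\,e^{-2L_r}\leq\delta^2$ and $2TDw\,e^{-4L_c}\leq\delta^2$.

For (\ref{eq:E3}), let $\cT$ consist of the first $n$ rounds with $\cI\subseteq\cI_\tau$, or all of them if there are fewer. Let $x_\tau$ indicate that $\phi_\tau$ extends an element of $S$, and take $L=\min\{|S|L_r,\Pt L_p\}$. A nonempty $S$ determines $\cI$, so summing over $n\leq T$ and $S$ bounds the failure probability by
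\[
T\sum_{\emptyset\neq S\subseteq\Psi}\big(e^{-|S|L_r}+e^{-\Pt L_p}\big)\leq T\sum_{k\geq1}\big(\Pt e^{-L_r}\big)^{k}+T\big(2e^{-L_p}\big)^{\Pt}\leq\frac{3\delta}{2}+\delta^2.
\]
The last step uses that both bases are at most $\delta/T$.

For (\ref{eq:E4}), take $x_\tau=b_\tau$, $\cT=[T]$, and $L=L_r$. The failure probability is at most $e^{-L_r}\leq\delta/2$. The four probabilities add up to at most $2\delta+3\delta^2\leq3\delta$.
\end{proof}

Next, we bound $U_t$ from both sides. Without the cap on $C_t(\cI)$, the lower bound would follow by taking $q=p$ in (\ref{eq:U}). With the cap, we correct $\hat p_t$ only at the states whose optimistic reward is below $1$. Such states must have been seen often, so the correction is small.

\begin{lemma}
\label{lem:round}
On the event of Lemma \ref{lem:events}, every $t\in\Gamma_r$ satisfies
\begin{align}
U_t(\cI_t)&\leq\sum_{\psi\in\Psi^{+}(\cI_t)}p(\psi)\,\bar r_t(h_t(\psi),\psi)+2\bar b_t+2C_t(\cI_t),\label{eq:upper}\\
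U_t(\cI)&\geq v_t(\cI)\qquad\text{whenever }A\geq2\text{ or }\cI=\emptyset.\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
Every feasible $q$ in (\ref{eq:U}) satisfies $\|q-p\|_1\leq2C_t(\cI)$. This is trivial if $C_t(\cI)=1$, and otherwise (\ref{eq:E3}) gives $\|\hat p_t-p\|_1=2\max_S(\hat p_t(S)-p(S))\leq C_t(\cI)$. Hence, $\langle q-p,\tilde r_t^{*}\rangle=\langle q-p,\tilde r_t^{*}-1\rangle\leq2C_t(\cI)$. Moreover, (\ref{eq:E1}) gives $\tilde r_t^{*}(\psi)\leq\bar r_t(h_t(\psi),\psi)+2C_t(h_t(\psi),\psi;w)$. Averaging this under $p$ on $\Psi^{+}(\cI_t)$ proves (\ref{eq:upper}).

For (\ref{eq:lower}), let $f=\min\{1,\tilde r_t^{*}\}$ on $\Psi^{+}(\cI)$, so that $f\geq\bar r_t^{*}$ by (\ref{eq:E1}). Let
\[
S=\{\psi\in\Psi^{+}(\cI)\mid f(\psi)<1,\ \hat p_t(\psi)>p(\psi)\}.
\]
Form $q$ from $\hat p_t$ by moving the excess $\hat p_t(\psi)-p(\psi)$ of every $\psi\in S$ to one maximizer of $f$. Then $q\leq p$ wherever $f$ is not maximal, so $\langle q-p,f\rangle=\langle p-q,\max f-f\rangle\geq0$. Therefore, $\langle q,\tilde r_t^{*}\rangle\geq\langle p,f\rangle\geq v_t(\cI)$.

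It remains to check that $q$ is feasible. If $S=\emptyset$, as is the case for $\cI=\emptyset$, then $q=\hat p_t$. Otherwise, $A\geq2$. For every $\psi\in S$ and every $a$, we have $C_t(a,\psi;w)\leq\tilde r_t^{*}(\psi)<1$, and hence $|\cT_t(a,\psi;w)|>L_r$. These samples are disjoint subsets of $\cT_t(\cI)$, so $N_t(\cI)\geq2|S|L_r$. Now (\ref{eq:E3}) yields
\[
\|q-\hat p_t\|_1\leq2\big(\hat p_t(S)-p(S)\big)\leq\min\Big\{1,\sqrt{2\Pt L_p/N_t(\cI)}\Big\}=C_t(\cI).\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorems \ref{thm:1} and \ref{thm:2}}
\label{app:proof}
\begin{proof}
We work on the event of Lemma \ref{lem:events}. Let $t\in\Gamma_r\cap\Gamma_c$, and let $\cI_t^{*}$ be an optimal observation set. If $A=1$, then $v_t(\cI)$ does not depend on $\cI$, and we take $\cI_t^{*}=\emptyset$. By Lemma \ref{lem:round}, (\ref{eq:E2}), and the choice of $\cI_t$,
\[
\rho_t^{*}\leq\hat V_t(\cI_t^{*})\leq\hat V_t(\cI_t)\leq\rho_t+2B_t.
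\]
Every other round has regret at most $G$. Hence, $\cR_T\leq Gw\Upsilon_T+2\sum_{t=1}^{T}B_t$.

Let $H=\sqrt{T\lceil T/w\rceil}\leq T/\sqrt w+\sqrt T$. Lemma \ref{lem:count} gives
\begin{align*}
\sum_{t}b_t&\leq H\sqrt{8A\Pt L_r} &&(\text{labels }(a_t,\psi_t),\ u=w),\\
\sum_{t:\,i\in\cI_t}C_t(i;w)&\leq4H\sqrt{L_c}\quad\text{for each }i &&(\text{one label},\ u=w),\\
\sum_{t}C_t(\cI_t)&\leq4K_p\sqrt T &&(\text{labels }\cI_t,\ u=T).
\end{align*}
Adding (\ref{eq:E4}), and using $\sqrt T\leq H$ and $\sqrt8+\sqrt{1/2}\leq4$, we obtain
\begin{equation}
\label{eq:sum}
\sum_{t=1}^{T}B_t\leq4KH+4K_p\sqrt T.
\end{equation}
This proves (\ref{eq:thm1}) and (\ref{eq:thm2}). The case $w=T$ of Theorem \ref{thm:1} follows by substitution. For $w=(T/\Upsilon_T)^{2/3}$, we use $G\leq K$ and $\sqrt T\leq T/\sqrt w=w\Upsilon_T=T^{2/3}\Upsilon_T^{1/3}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
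\label{app:example}
\begin{proof}
Split the features into $m$ groups of size $m$. The state of feature $i$ is a pair of bits $(y_i,z_i)$. The vector $y$ is uniform. Independently, $z$ is uniform among the vectors that have the same parity on all groups. An action is a pair of bits. It earns $1/2$ if its first bit equals the parity of $y$, and a further $1/2$ if its second bit equals the common parity of the groups in $z$. The mean rewards never change, so $\Gamma_r=[T]$ and $v_t=v$. Here, $v(\cD)=1$, $v(\cI)=3/4$ if $\cI\neq\cD$ contains a group, and $v(\cI)=1/2$ otherwise. Every feature costs $0$ up to round $w$ and $1$ afterward.

We work on the event of Lemma \ref{lem:events} and let $w\to\infty$ with $m$ fixed. By (\ref{eq:sum}), $\sum_tB_t=o(w)$, so $2B_t<1/8$ in all but $o(w)$ rounds. In each such round, Lemma \ref{lem:round} and $\hat c_t\geq0$ give, for all $\cJ\subseteq\cD$,
\begin{equation}
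\label{eq:greedy}
v(\cJ)-\sum_{i\in\cJ}\hat c_t[i]\leq\hat V_t(\cJ)\leq\hat V_t(\cI_t)\leq v(\cI_t)+2B_t<v(\cI_t)+\frac18.
\end{equation}
Taking $\cJ=\cD$ shows that $\cI_t=\cD$ in all but $o(w)$ of the first $w$ rounds. For $w<t\leq T$, the window contains all the rounds in $(w/2,w]$. Hence, for large $w$, we have $N_t(i;w)\geq w/3$ for all such $t$ and all $i$.

Let $Q=\sum_{t>w}|\cI_t|$ be the total cost paid, and suppose that $Q\leq mw/24$. Then at most $w/24$ is spent on some group $\cJ$, so $\sum_{i\in\cJ}\hat c_t[i]\leq1/8$ for all $t>w$. By (\ref{eq:greedy}), all but $o(w)$ of the last $w/2$ rounds have $v(\cI_t)>1/2$, and therefore $|\cI_t|\geq m$. This gives $Q\geq m(w/2-o(w))$, a contradiction. Thus, $Q>mw/24$. Since $\rho_t^{*}\geq1/2$ and $\rho_t\leq1-|\cI_t|$ for $t>w$, we conclude that $\cR_T\geq Q-w/4\geq(m-6)w/24$.
\end{proof}

\end{document}
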